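# Uniform Convergence for Landmarked Embeddings via Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the guarantee of Kar and Jain for learning with similarity functions: uniformly over a compact family of transfer functions, the best loss attainable with random landmark pairs is close to the best loss attainable with the whole domain. We give a short proof of this two-sided bound for every Lipschitz loss, convex or not. The proof uses only Jensen's inequality, Markov's inequality and Hoeffding's lemma. Its main observation is that the most adverse weight for a landmark pair, viewed as a function of that pair, is itself an admissible weight function. The argument halves the leading constant in the number of landmarks and removes the factor $B/\epsilon_1$ from the logarithm. It also supplies the lower bound, whose original proof rests on a false inequality.

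## 1 Introduction

Many natural measures of similarity are not positive semi-definite. Landmarking makes them usable for classification: one represents a point by its similarities to a few random examples and learns a linear classifier on this representation. Balcan and Blum [1] and Wang et al. [2] gave conditions under which this succeeds. Kar and Jain [3] unified these conditions by means of a *transfer function*. Their main result [3, Theorem 3] shows that this function can be learned, because the optimal landmarked loss approximates the optimal population loss for all transfer functions at once.

The result has two halves. The first says that landmarks are not much worse than the whole domain. This follows by sampling a good population predictor, an idea that goes back to Maurey [4] and is also used for random features [5] and in the sequel [6] to [3].

The second half says that landmarks are not much better than the whole domain. This is more delicate, since the weights are chosen after the landmarks are seen. One can approach it in two ways. The first, taken in [3], asserts that landmarks are never better at all. This already fails on a three-point domain (see Appendix A), and we know of no corrected proof in print.

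The second approach regards the set of landmarked predictors as an average of random segments, as in the law of large numbers for random sets [7] and the approximation of zonoids [8]. The standard treatment passes to support functions and bounds an empirical process (see [9] for a recent finite-dimensional instance). In our setting it would require convex duality, symmetrization, the contraction principle [10] and a concentration inequality for the supremum.

We instead compare the two sets of predictors directly, by one application of Jensen's inequality per landmark pair. Both halves then follow from the same elementary moment bound. We borrow the scheme of changing one summand at a time from the proof of the contraction principle [10, Theorem 4.12], and inequality (3) below is a form of classical symmetrization [10, Lemma 6.3]. The use of a net is from [3]. Our contribution is the choice of weight function in Lemma 4, which removes the need for duality and empirical processes.

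The printed statement in [3] needs two corrections, without which it is false. It has a sign inconsistency on negative points, and its formula for the number of landmarks breaks down for very large error tolerances. We prove the theorem with consistent signs, and with no more than the printed number of landmarks whenever the tolerance is at most eight times the weight bound. Appendix A gives the counterexamples and shows that two other ways of fixing the signs are covered with the same constants.

## 2 Methodology

Consider a distribution $\mathcal D$ on a domain $\mathcal X$, labels $\ell:\mathcal X\to\{-1,+1\}$ and a similarity function $K:\mathcal X\times\mathcal X\to\mathbb R$. Write $\mathcal D^+$ and $\mathcal D^-$ for the class conditional distributions. A *landmark pair* is a sample $z=(x^+,x^-)\sim\mathcal D^+\times\mathcal D^-$, and $\mathcal P=(z_1,\dots,z_d)$ consists of $d$ independent pairs. A *transfer function* is an antisymmetric function $f:\mathbb R\to[-1,1]$. The margin that the pair $z$ offers at a point $x$ is
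$$\phi_z(x)=\ell(x)\,f\big(K(x,x^+)-K(x,x^-)\big)\in[-1,1].$$

Fix $B>0$ and a $C_L$-Lipschitz loss $L$, where $C_L>0$. For $h\in L^1(\mathcal D)$ put $\|h\|=\mathbb E_{x\sim\mathcal D}|h(x)|$ and $\mathcal L(h)=\mathbb E_{x\sim\mathcal D}L(h(x))$. Then
$$|\mathcal L(h)-\mathcal L(h')|\le C_L\|h-h'\|.\tag{1}$$

**Definition 1** (Optimal losses). *For a weight function $w$ from pairs to $[-B,B]$ and a vector $v\in[-B,B]^d$, let*
$$G_{(f,w)}=\mathbb E_z[w(z)\phi_z],\qquad g_{(f,v)}=\frac1d\sum_{i=1}^d v_i\phi_{z_i}.$$
*The optimal population loss and the optimal landmarked loss of $f$ are*
$$R(f)=\inf_w\mathcal L(G_{(f,w)}),\qquad R_{\mathcal P}(f)=\min_v\mathcal L(g_{(f,v)}).$$

All functions are assumed measurable, $K$ jointly so. The map $z\mapsto\phi_z$ is then bounded and strongly measurable into $L^1(\mathcal D)$, so Jensen's inequality applies to continuous convex functions on that space.

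### 2.1 Bounding the loss for all transfer functions

Our goal is the following form of [3, Theorem 3].

**Theorem 2.** *Let $\epsilon_1>0$ and $0<\delta<1$. Let $\mathcal F$ be a family of transfer functions, compact in the infinity norm, and let $N$ be the size of its smallest net at scale $r=\frac{\epsilon_1}{4C_LB}$. If*
$$d\ge\frac{32B^2C_L^2}{\epsilon_1^2}\ln\frac{4N}{\delta},\tag{2}$$
*then with probability greater than $1-\delta$,*
$$\sup_{f\in\mathcal F}|R_{\mathcal P}(f)-R(f)|\le\epsilon_1.$$

We use two lemmas. The first says that a centered average of bounded independent functions is small. The second says that, as seen by a convex function, the landmarked predictors are dominated by the population predictors shifted by such an average.

**Lemma 3.** *Let $Y_1,\dots,Y_d$ be independent random functions from $\mathcal X$ to $[-c,c]$. For every $\lambda>0$,*
$$\mathbb E\exp\Big(\lambda\Big\|\frac1d\sum_i(Y_i-\mathbb EY_i)\Big\|\Big)\le2e^{\lambda^2c^2/(2d)}.$$

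*Proof.* Hoeffding's lemma [11] states that $\mathbb Ee^{s(\xi-\mathbb E\xi)}\le e^{s^2c^2/2}$ for any random variable $\xi\in[-c,c]$ and any real $s$. Let $A$ be the centered average in the statement. Jensen's inequality over $x$, followed by independence and Hoeffding's lemma at each $x$, gives
$$\mathbb Ee^{\lambda\|A\|}\le\mathbb E_x\mathbb E\big[e^{\lambda A(x)}+e^{-\lambda A(x)}\big]\le2e^{\lambda^2c^2/(2d)}.\qquad\square$$

For a fixed $f$, let $\mathcal G$ be the set of all $G_{(f,w)}$ and $\mathcal G_{\mathcal P}$ the set of all $g_{(f,v)}$. Both sets are bounded and convex. Let $\sigma_1,\dots,\sigma_d$ be uniform random signs, independent of each other and of $\mathcal P$.

**Lemma 4** (Replacement). *If $\Psi:L^1(\mathcal D)\to\mathbb R$ is convex, and Lipschitz on bounded sets, then*
$$\mathbb E\sup_{g\in\mathcal G_{\mathcal P}}\Psi(g)\le\mathbb E\sup_{G\in\mathcal G}\Psi\Big(G+\frac{2B}d\sum_i\sigma_i\phi_{z_i}\Big).$$

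*Proof.* All suprema below depend continuously on the $\phi_{z_i}$, so they are measurable.

First let $d=1$. The convex function $v\mapsto\Psi(v\phi_z)$ attains its maximum over $[-B,B]$ at an endpoint. Call this endpoint $w(z)$, taking $B$ in case of a tie. Then $w$ is a weight function, so $X=w(z_1)\phi_{z_1}$ has mean $G=G_{(f,w)}\in\mathcal G$. Since $X=\frac12(G+2X)+\frac12\mathbb E[G-2X]$, Jensen's inequality gives
$$\mathbb E\Psi(X)\le\tfrac12\mathbb E\Psi(G+2X)+\tfrac12\mathbb E\Psi(G-2X)=\mathbb E\Psi(G+2B\sigma_1\phi_{z_1}).\tag{3}$$
The equality holds because $X=\pm B\phi_{z_1}$. This proves the case $d=1$.

For general $d$, we replace the segments $S_i=\{v\phi_{z_i}:|v|\le B\}$ one at a time by the sets $T_i=\mathcal G+2B\sigma_i\phi_{z_i}$. Using Minkowski sums, put
$$H_k=\tfrac1d\,(T_1+\dots+T_k+S_{k+1}+\dots+S_d).$$
Condition on $(z_i,\sigma_i)$ for all $i\ne k$. This fixes the bounded set $U=\sum_{i<k}T_i+\sum_{i>k}S_i$. The function $h\mapsto\sup_{u\in U}\Psi((h+u)/d)$ is again convex, and Lipschitz on bounded sets. Applying the case $d=1$ to it and averaging over the conditioning gives
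$$\mathbb E\sup_{H_{k-1}}\Psi\le\mathbb E\sup_{H_k}\Psi.$$
The lemma follows, since $H_0=\mathcal G_{\mathcal P}$ and, by convexity of $\mathcal G$, $H_d=\mathcal G+\frac{2B}d\sum_i\sigma_i\phi_{z_i}$. $\square$

*Proof (of Theorem 2).* Put $\Delta(f)=(R_{\mathcal P}(f)-R(f))/C_L$. We first fix $f$ and $\lambda>0$ and bound $\Delta(f)$ from both sides.

1. (Part I) For any weight function $w$, take $v_i=w(z_i)$. By (1) and Lemma 3 with $Y_i=w(z_i)\phi_{z_i}$,
$$\mathbb E\exp\Big(\frac{\lambda}{C_L}\big(R_{\mathcal P}(f)-\mathcal L(G_{(f,w)})\big)\Big)\le2e^{\lambda^2B^2/(2d)}.$$
Letting the constant $\mathcal L(G_{(f,w)})$ tend to $R(f)$ gives $\mathbb Ee^{\lambda\Delta(f)}\le2e^{\lambda^2B^2/(2d)}$.

2. (Part II) Let $\rho(h)=\inf_{G\in\mathcal G}\|h-G\|$. This function is $1$-Lipschitz, and it is convex because $\mathcal G$ is. By (1), $-\Delta(f)\le\sup_{g\in\mathcal G_{\mathcal P}}\rho(g)$. Apply Lemma 4 to $\Psi=e^{\lambda\rho}$, noting that $\rho(G+h)\le\|h\|$ for $G\in\mathcal G$. Then apply Lemma 3 with $Y_i=2B\sigma_i\phi_{z_i}$. We obtain
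$$\mathbb Ee^{-\lambda\Delta(f)}\le\mathbb E\exp\Big(\lambda\Big\|\frac{2B}d\sum_i\sigma_i\phi_{z_i}\Big\|\Big)\le2e^{2\lambda^2B^2/d}.$$

Adding the two bounds gives
$$\mathbb Ee^{\lambda|\Delta(f)|}<4e^{2\lambda^2B^2/d}.\tag{4}$$
Take $t=\epsilon_1/(2C_L)$ and $\lambda=dt/(4B^2)$. By Markov's inequality and (2),
$$\Pr\big[|\Delta(f)|>t\big]<4e^{-dt^2/(8B^2)}\le\delta/N.$$
Thus, with probability greater than $1-\delta$, we have $|\Delta|\le t$ at all $N$ points of the net.

Finally, changing $f$ by at most $r$ changes every $G_{(f,w)}$ and $g_{(f,v)}$ by at most $Br$ pointwise. By (1), it changes $\Delta(f)$ by at most $2Br=t$. Hence $|\Delta|\le2t=\epsilon_1/C_L$ on all of $\mathcal F$. $\square$

In particular, on this event a transfer function that minimizes $R_{\mathcal P}$ also minimizes $R$ to within $2\epsilon_1$.

### 2.2 Working with a fixed transfer function

The proof in [3] takes as an input a guarantee for a single transfer function [3, Theorem 7]. Here that guarantee is a by-product.

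**Corollary 5.** *Suppose that $\mathcal L(G_{(f,w)})\le\epsilon$ and $d\ge(2B^2C_L^2/\epsilon_1^2)\ln(2/\delta)$. With probability at least $1-\delta$, the weights $v_i=w(z_i)$ satisfy $\mathcal L(g_{(f,v)})\le\epsilon+\epsilon_1$.*

*Proof.* Let $t=\epsilon_1/C_L$. Lemma 3 with $\lambda=dt/B^2$ and Markov's inequality give $\Pr[\|g_{(f,v)}-G_{(f,w)}\|>t]\le2e^{-dt^2/(2B^2)}\le\delta$. Now apply (1). $\square$

### 2.3 Discussion

For the upper bound, [3] uses a pointwise tail estimate, an analysis of the set of badly approximated points, a four-part lemma on optimal weights and a further lemma on neighboring transfer functions. Lemma 3, Part I and the last paragraph of our proof do all of this work. No set of bad points arises, which is why $B/\epsilon_1$ disappears from the logarithm.

The lower bound costs only Lemma 4. It needs no support functions, inner product, contraction principle or concentration inequality for suprema. Neither half requires an optimal weight function to exist.

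## A Comparison with the statement of Kar and Jain

In the examples below, $B=1$, the family $\mathcal F$ consists of the single function $f(s)=\max(-1,\min(s,1))$, and $L(s)=\max(0,1-s)$.

**Signs.** The functions printed in [3], for arbitrary $w:\mathcal X\times\mathcal X\to[-B,B]$, are
$$\tilde G(x)=\mathbb E\big[w(x',x'')f(K(x,x')-K(x,x''))\mid\ell(x')=\ell(x),\ \ell(x'')\ne\ell(x)\big],$$
$$\tilde g(x)=\frac1d\sum_iw(x_i^+,x_i^-)f\big(K(x,x_i^+)-K(x,x_i^-)\big).$$
The proofs there use $\mathbb E_{\mathcal P}\,\tilde g(x)=\tilde G(x)$, which can fail at negative points. Definition 1 restores this identity. It applies the loss to the margin $g=\ell\tilde g$ of the classifier, and it gives a pair the same weight in either order. Antisymmetry of $f$ then yields $\tilde G=G$.

To see that a correction is needed, take two equally likely points with opposite labels.

- Let $K(x,y)=\mathbf 1_{x=y}$. Then $w\equiv1$ gives $\tilde G\equiv1$, which has loss $0$. Every $\tilde g$ equals $s\ell$ for some $|s|\le1$ and has loss $1$. So the printed conclusion fails for every $d$.
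- Inserting the label alone is not enough. Let $K(x,y)=(\ell(x)+\ell(y))/2$. Then $w(x',x'')=\ell(x')$ gives $\tilde G\equiv1$, while $\tilde g$ is constant and $\ell\tilde g$ has loss $1$.

Our proof also covers two other ways of restoring the identity, with the same constants.

1. One may keep $\tilde g$ as printed and require $w(x',x'')=-w(x'',x')$. This deletes the factor $\ell(x)$ from $\phi_z$, and the proof is unchanged.
2. One may keep $w$ unrestricted and let $g$ use separate weights on the two classes, as $\tilde G$ then does. Both minimizations split by class, so $\Delta(f)$ is a convex combination of the gaps for $x\sim\mathcal D^+$ and $x\sim\mathcal D^-$. The proof of (4) works for any distribution of $x$. Hence (4) holds for each gap, and by convexity for $\Delta(f)$. The rest of the proof is unchanged.

**The lower bound.** Part II of the proof in [3] claims that $R(f)\le R_{\mathcal P}(f)$ for every $\mathcal P$. Take three equally likely points $a,b,c$, of which only $c$ is negative. Let $K(a,a)=1$ and $K=0$ elsewhere. Then $\phi_{(a,c)}=\mathbf 1_{\{a\}}$ and $\phi_{(b,c)}=0$. All predictors vanish at $c$, so the sign convention plays no role. If $p$ is the fraction of landmark pairs equal to $(a,c)$, then
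$$R(f)=1-\frac16,\qquad R_{\mathcal P}(f)=1-\frac p3.$$
For every odd $d$, the claimed inequality fails with probability $1/2$.

**The number of landmarks.** The value printed in [3] is
$$d_0=\frac{64B^2C_L^2}{\epsilon_1^2}\ln\frac{16BN}{\delta\epsilon_1}.$$
It satisfies (2) exactly when $\epsilon_1\le8B\sqrt{N/\delta}$, and so in particular whenever $\epsilon_1\le8B$. If $\epsilon_1\ge BC_L$, the conclusion holds for every $d\ge1$, since both optimal losses lie in $[L(0)-BC_L,\,L(0)]$.

In the remaining range, $d_0$ does not suffice in general. In the three-point example, multiply the loss by $C_L=256e^{-1/4096}$ and take $\epsilon_1=C_L/8$ and $\delta=1/2$. Then $d_0=1$, and $|R_{\mathcal P}(f)-R(f)|=C_L/6>\epsilon_1$ with probability one. Condition (2) is unaffected by such a rescaling and is sufficient for every $\epsilon_1>0$.
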